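# A Single Orthogonal Expansion for the Testing Loss in Multi-source Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tong, Xu, Huang and Zheng measure transferability through an exact formula for the χ² testing loss of a convex combination of source and target models. This paper gives a short proof of that formula in its most general, parametric form. The error of the combined model is written as a sum of mutually orthogonal vectors: one for the transfer bias, one for each training sample, and one for the approximation error. The formula is the Pythagorean theorem for this sum. The proof does not solve for the fitted weights, invert a matrix or choose a basis. It covers discrete and continuous data together, and the features need not be centered or linearly independent.

## 1 Introduction

A source task helps a target task by supplying samples, and harms it by supplying them from the wrong distribution. Tong et al. [1] quantify this trade-off exactly. They fit one model per task, combine the models with convex weights, and compute the expected χ²-distance from the combination to the target distribution. The minimizing weights are their transferability measure. The result comes in three forms: for one source and discrete data, for several sources and discrete data, and for linear classifiers on fixed features.

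The discrete forms follow at once from the known risk of a weighted sum of sample means [2]. The parametric form needs more, because each model is defined by an optimization problem and the target usually lies outside the model family. The standard treatment first computes the optimizer and then splits the loss in several stages.

In this paper, we avoid computing the optimizer and split the loss only once. The contributions are the following:

- We prove the parametric formula [1, Theorem 4] from one linear equation and one orthogonal expansion.
- We obtain the discrete formulas [1, Theorems 2 and 3] as special cases, and the joint training rule [1, Proposition 5] from the same linear equation.
- We identify the variance constant in all cases as the variance of the model fitted to a single sample.

The tools are classical, and the simplification lies in using fewer steps. Section 4 credits these tools and states the limits of the comparison. Statements are numbered as in [1]. Complete proofs appear in the supplementary material below, and they use no result of [1] or [2].

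## 2 Problem Formulation and Discrete Models

Write $Z=(X,Y)\in\mathcal Z=\mathcal X\times\mathcal Y$, where the label set $\mathcal Y$ is finite. Task $0$ is the target and tasks $1,\dots,k$ are the sources. Task $i$ has distribution $P_i$ and samples $Z_{i1},\dots,Z_{in_i}\sim P_i$, and all samples are independent. Its empirical distribution is
$$\hat P_i\triangleq\frac1{n_i}\sum_{\ell=1}^{n_i}\delta_{Z_{i\ell}},$$
where $\delta_z$ is the point mass at $z$. The weights $\alpha_0,\dots,\alpha_k\ge0$ are deterministic and sum to one.

**Definition 1.** *Let $R$ be a probability distribution, and let $P,Q$ be signed measures with densities $p,q$ with respect to $R$. Their referenced χ²-distance is*
$$\chi^2_R(P,Q)\triangleq\int(p-q)^2\,dR .$$
*We abbreviate $\chi^2_P(P,Q)$ to $\chi^2(P,Q)$.*

On a finite alphabet, this is $\sum_z (P(z)-Q(z))^2/R(z)$. In the rest of this section, $\mathcal Z$ is finite with at least two points, $P_0$ is positive, and
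$$L^{(\boldsymbol\alpha)}_{\rm test}\triangleq\mathbb E\,\chi^2\Big(P_0,\sum_{i=0}^k\alpha_i\hat P_i\Big),\qquad V^{(i)}\triangleq\sum_z\frac{P_i(z)(1-P_i(z))}{P_0(z)} .$$

### 2.1 Single-Source Transfer

**Theorem 2** ([1]). *For $k=1$,*
$$L^{(\boldsymbol\alpha)}_{\rm test}=\alpha_1^2\chi^2(P_0,P_1)+\frac{\alpha_0^2}{n_0}V^{(0)}+\frac{\alpha_1^2}{n_1}V^{(1)},\tag{1}$$
*and the minimizing weights are*
$$\alpha_1^*=\frac{V^{(0)}/n_0}{\chi^2(P_0,P_1)+V^{(0)}/n_0+V^{(1)}/n_1},\qquad\alpha_0^*=1-\alpha_1^*.\tag{2}$$

Thus the source gains weight as its sample grows, and loses weight as the target sample grows.

### 2.2 Multi-source Transfer

**Theorem 3** ([1]). *For every $k$,*
$$L^{(\boldsymbol\alpha)}_{\rm test}=\chi^2\Big(P_0,\sum_{i=0}^k\alpha_iP_i\Big)+\sum_{i=0}^k\frac{\alpha_i^2}{n_i}V^{(i)}.\tag{3}$$

This is the case of Theorem 4 below in which the model family contains every distribution.

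## 3 Parametric Models and Joint Training

### 3.1 Testing Loss with Fixed Features

Now let $\mathcal X$ be arbitrary, and fix a feature map $\boldsymbol f:\mathcal X\to\mathbb R^d$. Let $\pi>0$ be the target label distribution, and let $R$ be the product of the two marginals of $P_0$. The classifiers of [1] are $\pi(y)\big(1+\boldsymbol f^{\rm T}(x)\boldsymbol g(y)\big)$, with unconstrained weights $\boldsymbol g$. Multiplying by the target marginal of $X$ gives the signed measures $M_h\triangleq(1+h)R$, where $h$ ranges over
$$\mathcal S=\big\{(x,y)\mapsto\boldsymbol f^{\rm T}(x)\boldsymbol g(y)\ \big|\ \boldsymbol g:\mathcal Y\to\mathbb R^d\big\}.\tag{4}$$

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(R)$. If $P$ has a density in $L^2(R)$, expanding the square gives
$$\chi^2_R(P,M_h)=\chi^2_R(P,R)+J_P(h),\qquad J_P(h)\triangleq\|h\|^2-2\int h\,d(P-R).\tag{5}$$
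The *fit* $h_P$ is a minimizer of $J_P$ over $\mathcal S$. On a finite alphabet, this is exactly the rule of [1, Eq. (13)]. For continuous data, an empirical distribution has no density. That rule must then be read with the $h$-independent term of (5) removed, which again gives $J_P$.

Put $\hat h_i\triangleq h_{\hat P_i}$ and $h_i\triangleq h_{P_i}$. In the notation of [1], these are $\boldsymbol f^{\rm T}\hat{\boldsymbol g}_i$ and $\boldsymbol f^{\rm T}\boldsymbol g_i$.

**Theorem 4** ([1], for the space (4)). *Let $R$ be a probability distribution with $\chi^2_R(P_0,R)<\infty$. Let $\mathcal S$ be a finite-dimensional space of functions that are square-integrable under $R,P_0,\dots,P_k$, and suppose the fits $\hat h_i$ exist almost surely. Then*
$$\mathbb E\,\chi^2_R\Big(P_0,\sum_{i=0}^k\alpha_iM_{\hat h_i}\Big)=\underbrace{\chi^2_R\Big(M_{h_0},\sum_{i=0}^k\alpha_iM_{h_i}\Big)}_{\text{transfer bias}}+\underbrace{\sum_{i=0}^k\frac{\alpha_i^2}{n_i}\tilde V^{(i)}}_{\text{sampling}}+\underbrace{\chi^2_R(P_0,M_{h_0})}_{\text{approximation}},\tag{6}$$
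*where $\tilde V^{(i)}\triangleq\mathbb E_{Z\sim P_i}\|h_{\delta_Z}-h_i\|^2$ depends on neither the weights nor the sample sizes.*

In the setting of [1], the hypotheses only ask that the quantities in (6) be defined and finite. The first is automatic, since $dP_0/dR=P_0(y|x)/\pi(y)$ is bounded. The second says that $\boldsymbol f(X)$ has finite second moments in each task.

For the space (4), the constant has the closed form
$$\tilde V^{(i)}=\sum_{y\in\mathcal Y}\frac1{\pi(y)}\operatorname{tr}\Big(\Lambda^{+}\operatorname{Cov}_{P_i}\big(\boldsymbol f(X)\mathbb 1\{Y=y\}\big)\Big),\qquad\Lambda\triangleq\mathbb E_{P_0}\big[\boldsymbol f(X)\boldsymbol f^{\rm T}(X)\big],\tag{7}$$
where $\Lambda^+$ is the pseudoinverse. The proof of (6) does not use (7). Setting $\alpha_i=1$ shows that (6) determines $\tilde V^{(i)}$ uniquely, so this is necessarily the constant of [1, Theorem 4].

### 3.2 Joint Training

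The combined model can also be obtained from a single optimization.

**Proposition 5** ([1]). *The function $\hat h\triangleq\sum_i\alpha_i\hat h_i$ minimizes $\sum_i\alpha_iJ_{\hat P_i}$ over $\mathcal S$, and the minimizing model is unique.*

By (5), this objective is the training loss of [1, Eq. (17)] with its $h$-independent term removed.

## 4 Related Work

**Combinations of Sample Means.** Convex combinations of sample means from several tasks were studied by Feldman et al. [3]. The closest short argument we know is that of Blanchard, Fermanian and Marienwald [2, Section 2.5]. For independent sample means $\hat\mu_i$ of vectors with means $\mu_i$ and covariances $\Sigma_i$, they record the bias-variance identity
$$\mathbb E\Big\|\sum_i\alpha_i\hat\mu_i-\mu_0\Big\|^2=\Big\|\sum_i\alpha_i(\mu_i-\mu_0)\Big\|^2+\sum_i\frac{\alpha_i^2}{n_i}\operatorname{tr}\Sigma_i .$$
Applied to rescaled indicator vectors, it gives Theorem 3. It involves neither model fitting nor approximation error.

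**Projection Estimators and Mean Embeddings.** Estimating a density by projection, and separating approximation error from variance, goes back to Čencov [4]. The criterion $J_P$ is the usual least-squares criterion of density estimation; see, e.g., [5]. Representing integration against $P$ by an inner product is the idea behind reproducing kernels [6] and mean embeddings [7]. In that language, $h_P$ is the difference between the embeddings of $P$ and $R$ in $\mathcal S$.

**Later Transferability Analyses.** Xu et al. [8] give an analogous χ² formula for combining classifiers in federated learning. Zhang et al. [9] obtain an asymptotic counterpart for the Kullback-Leibler loss, which does not give the exact identity (6).

**Comparison of Proofs.** The shortest route to Theorem 4 that we can assemble from earlier work combines [4] with [2]. It has five steps:

1. Compute the fitted coefficients and recognize them as sample means.
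2. Separate the approximation error.
3. Split the remainder into bias and variance.
4. Add variances across tasks.
5. Add variances within each task.

Our proof replaces step 1 by the observation that the equation defining the fit is affine in $P$. It replaces steps 2–5 by one expansion, which rests on the same elementary orthogonality facts.

We claim this saving for Theorem 4 and for the three theorems taken together. For Theorem 3 alone, the argument of [2] is just as short, and we do not improve on it. The original proofs are in the supplement to [1], which was not available to us, so we make no line-by-line comparison with them.

## 5 Conclusion

The three testing loss formulas of [1] come from one orthogonal expansion. Fitting commutes with averaging, so each training sample contributes its own centered error vector. These vectors are orthogonal to one another, to the transfer bias and to the approximation error. The form of the classifier matters only when the variance constant is evaluated.

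# Supplementary Material

## A Proof of Theorem 4

We may assume that $\|\cdot\|$ is a norm on $\mathcal S$. The remark after the proof justifies this when the features are degenerate.

Let $P$ be a distribution under which the functions in $\mathcal S$ are integrable. A linear functional on a finite-dimensional inner product space is represented by a unique vector. Hence there is a unique $h_P\in\mathcal S$ with
$$\langle h_P,h\rangle=\int h\,d(P-R)\qquad\text{for all }h\in\mathcal S.\tag{8}$$
This vector is the fit, because $J_P(h)=\|h-h_P\|^2-\|h_P\|^2$.

Put $\xi_{i\ell}\triangleq h_{\delta_{Z_{i\ell}}}-h_i$ and $u\triangleq dP_0/dR-1$. Equation (8) is affine in $P$, so $\hat h_i=h_i+\frac1{n_i}\sum_\ell\xi_{i\ell}$. Therefore
$$\sum_i\alpha_i\hat h_i-u=\Big(\sum_i\alpha_ih_i-h_0\Big)+\sum_{i,\ell}\frac{\alpha_i}{n_i}\,\xi_{i\ell}+(h_0-u).\tag{9}$$

The $2+\sum_in_i$ summands on the right are pairwise orthogonal for the inner product $\mathbb E\langle\cdot,\cdot\rangle$:

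- By (8), $\langle\xi_{i\ell},h\rangle=h(Z_{i\ell})-\int h\,dP_i$ for all $h\in\mathcal S$. So $\xi_{i\ell}$ is square-integrable and has mean zero. It is independent of every other summand, and hence orthogonal to it.
- By (8), $\langle h_0,h\rangle=\int h\,d(P_0-R)=\langle u,h\rangle$ for all $h\in\mathcal S$. So the last summand is orthogonal to $\mathcal S$, which contains the first.

The Pythagorean theorem gives
$$\mathbb E\Big\|\sum_i\alpha_i\hat h_i-u\Big\|^2=\Big\|\sum_i\alpha_ih_i-h_0\Big\|^2+\sum_in_i\,\frac{\alpha_i^2}{n_i^2}\,\tilde V^{(i)}+\|h_0-u\|^2 .$$
Since $P_0=(1+u)R$ and $\sum_i\alpha_i=1$, this is (6) by Definition 1. ∎

**Remark (degenerate features).** Suppose that $h\in\mathcal S$ has $\|h\|=0$. Then $h=0$ almost surely under every $P_i$. Otherwise, after a change of sign, $P_i(h>0)>0$ for some $i$. With positive probability, all samples of that task would lie in $\{h>0\}$. On this event $J_{\hat P_i}(th)=-2t\int h\,d\hat P_i\to-\infty$ as $t\to\infty$, so the fit $\hat h_i$ would not exist.

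Now restrict $\mathcal Z$ to the common zero set of the subspace $\{h\in\mathcal S:\|h\|=0\}$. This subspace is finite-dimensional, so the set has probability one under $R$ and every $P_i$. The restriction changes no term of (6), and it makes $\|\cdot\|$ a norm on $\mathcal S$.

## B Proofs of Theorems 2 and 3

**Theorem 3.** Apply Theorem 4 with $R=P_0$ and with $\mathcal S$ the space of all functions on $\mathcal Z$. Every distribution is then a model, so $M_{h_P}=P$ by (5). The last term of (6) vanishes, and
$$\tilde V^{(i)}=\mathbb E_{Z\sim P_i}\sum_z\frac{(\mathbb 1\{Z=z\}-P_i(z))^2}{P_0(z)}=V^{(i)}.$$
This proves (3). ∎

The identity also holds in $[0,\infty]$ on a countably infinite alphabet, with $0\cdot\infty=0$. Taking $\mathcal S$ to be the functions supported on a finite set $F$ gives (3) with every sum over $z$ restricted to $F$. Then let $F\uparrow\mathcal Z$ and use monotone convergence.

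**Theorem 2.** Since $\alpha_0P_0+\alpha_1P_1-P_0=\alpha_1(P_1-P_0)$, equation (3) reduces to (1). Put
$$a=\frac{V^{(0)}}{n_0}=\frac{|\mathcal Z|-1}{n_0}>0,\qquad b=\chi^2(P_0,P_1)+\frac{V^{(1)}}{n_1}\ge0.$$
The loss is the strictly convex quadratic $a(1-\alpha_1)^2+b\alpha_1^2$. Its derivative vanishes at $\alpha_1=a/(a+b)\in[0,1]$, which is (2). ∎

## C Proof of Proposition 5

Let $P=\sum_i\alpha_i\hat P_i$. Both $J_P$ and $h_P$ are affine in $P$, so $h_P=\hat h$ and
$$\sum_i\alpha_iJ_{\hat P_i}(h)=J_P(h)=\|h-\hat h\|^2-\|\hat h\|^2.$$
The minimum is attained exactly when $M_h=M_{\hat h}$. ∎

## D Derivation of (7)

For the space (4),
$$\langle\boldsymbol f^{\rm T}\boldsymbol g',\boldsymbol f^{\rm T}\boldsymbol g\rangle=\sum_y\pi(y)\,\boldsymbol g'(y)^{\rm T}\Lambda\,\boldsymbol g(y).$$
Write $Z_{i1}=(X,Y)$ and $\xi_{i1}=\boldsymbol f^{\rm T}\boldsymbol\gamma$. Let $\boldsymbol w_y$ be $\boldsymbol f(X)\mathbb 1\{Y=y\}$ minus its mean. By (8), $\langle\xi_{i1},\boldsymbol f^{\rm T}\boldsymbol g\rangle=\sum_y\boldsymbol w_y^{\rm T}\boldsymbol g(y)$ for every $\boldsymbol g$, so $\pi(y)\Lambda\boldsymbol\gamma(y)=\boldsymbol w_y$. Using $\Lambda=\Lambda\Lambda^+\Lambda$, we get
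$$\|\xi_{i1}\|^2=\sum_y\pi(y)\,\boldsymbol\gamma(y)^{\rm T}\Lambda\,\boldsymbol\gamma(y)=\sum_y\frac{\boldsymbol w_y^{\rm T}\Lambda^+\boldsymbol w_y}{\pi(y)}.$$
Taking expectations gives (7). ∎
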